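# How Many Jumps Does Piecewise Constant Volatility Need to Imitate Stochastic Volatility?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent returns with deterministic, piecewise constant volatility reproduce the common stylised facts of financial data. We determine how many jumps such a model needs to reproduce the whole law of a stochastic volatility model. In the latter, $N$ conditionally Gaussian returns are observed on a fixed time interval, without leverage. Up to an absolutely continuous change of law, the log-volatility is a smooth function, with positive derivative, of a fractional Brownian motion with Hurst index $H$.

For diffusion volatility ($H=1/2$), the critical number of jumps is of exact order $N^{4/7}$. Below this order, one test rejects all piecewise constant models, whatever their innovation law. Above it, a mixture of such models approaches the stochastic volatility model in total variation. We find the critical exponent for every $H\in(0,1)$, with transitions at $H=1/4$ and $H=1/2$. The order is exact for $H>1/4$, and exact up to logarithms otherwise. If the piecewise constant model must have Gaussian innovations, we obtain the exact order for every $H$, and it is polynomially larger precisely when $H<1/4$. We also give an asymptotically valid, linear-time lower confidence bound for the number of jumps. It attains the critical exponent without knowledge of $H$ or of the innovation law.

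**Keywords:** Change-Points; Haar Wavelets; Locally Stationary Models; Minimax Testing; Rough Volatility.

## 1 Introduction

Two very different explanations are commonly offered for the heavy tails of log-returns and the persistent autocorrelation of their squares:

1. Volatility is a stochastic process, for instance a diffusion (Hull & White, 1987; Heston, 1993) or a fractional process (Comte & Renault, 1998; Gatheral *et al.*, 2018).
2. Returns are independent, and their variance is a deterministic function of time with occasional breaks (Mikosch & Stărică, 2004; Stărică & Granger, 2005).

Fryzlewicz, Sapatinas & Subba Rao (2006) asked whether non-linear models remain necessary once stationarity is given up. They showed that the second explanation accounts for the sample mean, kurtosis and autocovariances of returns, and they developed a Haar-Fisz estimator for it. Agreement on a few statistics, however, leaves open whether some other statistic separates the two explanations. For the stochastic volatility (SV) models considered here, the answer depends on the number of jumps allowed. With a jump at every date, the SV model is exactly a mixture of piecewise constant models. With a bounded number, it is easily told apart from them. The problem is to locate the transition.

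The closest earlier work concerns lower confidence bounds for the number of jumps, an instance of the one-sided inference of Donoho (1988). Davies *et al.* (2012), for volatility, and Frick *et al.* (2014) minimise the number of jumps subject to multiscale constraints. Fryzlewicz (2024) and Jang & Walther (2024) count intervals on which constancy is rejected, and Hore & Ramdas (2026) give a distribution-free bound. Verzelen *et al.* (2023) determine when an individual change can be detected, while Li *et al.* (2019) study multiscale segmentation of signals which are not step functions.

On a path of regularity $H$, local tests of constancy lose their power beyond about $N^{1/(2H+1)}$ intervals, that is $N^{1/2}$ for a diffusion. The same resolution governs the estimation of $H$ (Gloter & Hoffmann, 2007; Chong *et al.*, 2024). We show that polynomially more jumps can be certified, and we determine how many. To our knowledge, this number was not known for any $H$.

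Working with conditionally Gaussian SV models without leverage (Assumption 2.1), we have three aims:

- to identify the critical number of jumps, both for an unspecified innovation law and for Gaussian innovations;
- to construct a confidence bound from Haar coefficients which attains the critical exponent;
- to construct random step functions which, beyond the critical number, no test can distinguish from stochastic volatility.

We build on several known ideas. Moment matching for composite hypotheses goes back to Lepski *et al.* (1999); see also Ingster & Suslina (2003). Carpentier & Verzelen (2019) use it, together with statistics that aggregate many weak coordinates, to test the sparsity of a Gaussian mean. Representations of fractional Brownian motion by pulses are due to Cioczek-Georges & Mandelbrot (1995, 1996). Lemma C.3 uses processes with exchangeable increments, as in Kallenberg (1973).

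Section 2 gives the models and the main results. Section 3 describes the confidence bound and Section 4 the imitation results. Section 5 concludes, and four appendices contain the proofs.

## 2 The two models and the main results

### 2.1 The models

For $v\in\mathbb R^N$, let $J(v)=\#\{t<N: v_{t+1}\ne v_t\}$. We write $\mathcal M_N(k)$ for the set of laws of

$$X_t=e^{v_t/2}Z_t,\qquad t=1,\dots,N, \tag{1}$$

where $v$ is deterministic with $J(v)\le k$, and the $Z_t$ are *iid* with mean zero and variance one. Jump sizes and locations are arbitrary, and the law of $Z_t$ may depend on $N$. This is the model of Fryzlewicz *et al.* (2006), with a number of jumps that may grow. The subclass with Gaussian $Z_t$ is denoted by $\mathcal M_N^G(k)$.

The SV model is the law $P_N$ of

$$X_t=e^{V(t/N)/2}Z_t,\qquad V=F(\Xi),\qquad t=1,\dots,N, \tag{2}$$

under the following assumption.

**Assumption 2.1** *The $Z_t$ are iid $N(0,1)$ and independent of $\Xi$. The process $\Xi$ is continuous on $[0,1]$ and takes values in an open interval on which $F$ is $C^4$ and $F'>0$. The law of $(\Xi(0),\Xi-\Xi(0))$ is absolutely continuous with respect to the product of the law of $\Xi(0)$ and the law of a fractional Brownian motion with Hurst index $H\in(0,1)$. Neither $F$ nor $\Xi$ depends on $N$.*

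For $H=1/2$, the Lamperti transform and Girsanov's theorem show that this covers scalar variance diffusions which stay in $(0,\infty)$ and have smooth coefficients and a positive diffusion coefficient there. Examples are the uncorrelated Hull-White model, the uncorrelated Heston model under Feller's condition, and the GARCH diffusion of Nelson (1990). For general $H$, it covers fractional Ornstein-Uhlenbeck log-volatility started at a fixed point (see Nualart & Ouknine, 2002).

We say that $P_N$ is *separable* from a sequence of classes $\mathcal M_N$ if there are events $E_N$ with
$$P_N(E_N)\to1,\qquad \sup_{Q\in\mathcal M_N}Q(E_N)\to0.$$
We say that $\mathcal M_N$ *imitates* $P_N$ if there are mixtures of laws in $\mathcal M_N$ whose total variation distance from $P_N$ tends to zero. In that case every test of level $\alpha$ over $\mathcal M_N$ has power at most $\alpha+o(1)$ against $P_N$. In particular, any property which holds with probability tending to one under $P_N$ also does so under some sequence of deterministic volatilities.

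### 2.2 The critical number of jumps

Define

$$\kappa(H)=\begin{cases}\dfrac1{1+H}, & 0<H\le 1/4,\\[2mm] \dfrac4{8H+3}, & 1/4\le H\le 1/2,\\[2mm] \dfrac{20H+2}{(8H+3)(4H+1)}, & 1/2\le H<1.\end{cases}$$

This function is continuous, and $\kappa(1/2)=4/7$.

**Theorem 2.1** *(Unspecified innovation law.) Let Assumption 2.1 hold, and write $\kappa=\kappa(H)$.*

*(a) Let $H>1/4$. If $k_N/N^\kappa\to0$, then $P_N$ is separable from $\mathcal M_N(k_N)$. If $k_N/N^\kappa\to\infty$, then $\mathcal M_N(k_N)$ imitates $P_N$.*

*(b) Let $H\le1/4$. Separation holds if $k_N=o(N^\kappa/\log^3N)$, and imitation holds if $k_N/(N^\kappa\log^4N)\to\infty$.*

**Theorem 2.2** *(Gaussian innovations.) Let Assumption 2.1 hold. Put $\kappa_G=\kappa(H)$ for $H\ge1/4$, and $\kappa_G=\min\{1,4/(8H+3)\}$ for $H<1/4$. If $k_N/N^{\kappa_G}\to0$, then $P_N$ is separable from $\mathcal M_N^G(k_N)$. If $k_N/N^{\kappa_G}\to\infty$, then $\mathcal M_N^G(k_N)$ imitates $P_N$.*

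For $H\le1/8$, a Gaussian model thus needs a number of jumps proportional to $N$. This range includes the value $H\approx0.1$ reported by Gatheral *et al.* (2018). At $H=0.1$, freedom to adjust the innovation law reduces the requirement to $N^{10/11}$, up to logarithms.

The following notation is used throughout:

$$\rho_n=Nn^{-1-2H},\qquad K_2=N^{2/(4H+1)},\qquad K_4=N^{4/(8H+3)}.$$

Then $K_4\le K_2$ and

$$n\rho_n^2=(K_2/n)^{4H+1},\qquad n\rho_n^4=(K_4/n)^{8H+3}. \tag{3}$$

For $H\ge1/2$, we have $N^\kappa=K_4^{2-2H}K_2^{2H-1}$.

**Remark 2.1** The exponents have the following informal explanation. If the data are cut into $n$ blocks, each Haar coefficient of $\log X_t^2$ has signal-to-noise ratio of order $\rho_n$. A single coefficient is informative only up to $n=N^{1/(2H+1)}$. By (3), however, the average fourth power of the signal can be estimated up to $n=K_4$, and its average square up to $n=K_2$.

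A step function with far fewer than $K_4$ jumps may have the correct second moments, but its fourth moments are then too large. For $H>1/2$, the jumps must also be small enough to escape the second moment at resolution $K_2$, so more of them are needed. For $H<1/4$, it is cheaper to remove a rare component from the innovation law and put it back as volatility spikes whose frequency follows the path.

## 3 A Haar confidence bound for the number of jumps

For a block length $\ell$, let $\bar v_i$ be the mean of $v$ over $\{(i-1)\ell+1,\dots,i\ell\}$. Define the overlapping Haar coefficients and their power sums by

$$\theta_i(\ell)=\sqrt{\ell/2}\,(\bar v_{i+1}-\bar v_i),\quad 1\le i<\lfloor N/\ell\rfloor,\qquad S_j(\ell)=\sum_i|\theta_i(\ell)|^j.$$

The method rests on a deterministic inequality which links two scales.

**Lemma 3.1** *If $m'$ divides $m$, then*
$$S_2(m)^3\le 2J(v)\,\frac m{m'}\,S_2(m')\,S_4(m).$$

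### 3.1 The algorithm

Call $\ell$ *admissible* if it is a power of two with $\log^6N\le\ell\le N/2$. The inputs are $Y_t=\log X_t^2$, a set $\mathcal S$ of admissible lengths, and a number $\lambda\ge1$.

1. For $j=2,4$, let $\hat\mu_j$ be the mean of $(Y_{2t}-Y_{2t-1})^j$ over $t\le N/2$. Estimate the variance and the fourth cumulant of $\log Z_t^2$ by $\hat s=\hat\mu_2/2$ and $\hat\tau=\hat\mu_4/2-6\hat s^2$. If $\max_t|Y_t|>3\log N$ or $\hat s>10$, return $\hat k=0$.

2. For $\ell\in\mathcal S$, let $T_i$ be the coefficients $\theta_i(\ell)$ computed from $Y$ in place of $v$. Put
$$\hat S_2(\ell)=\sum_i(T_i^2-\hat s),\qquad \hat S_4(\ell)=\sum_i\Big(T_i^4-6\hat sT_i^2+3\hat s^2-\frac{\hat\tau}{2\ell}\Big).$$

3. For each pair $m\ge m'$ in $\mathcal S$, put $\delta=(1/m'+N^{-1/2})\log^5N$ and
$$e_2(\ell)=\lambda\sqrt{N/\ell}+\delta N/\ell,\qquad e_4(\ell)=\lambda\sqrt{N/\ell}+\delta^2N/\ell.$$
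Compute
$$\hat k(m,m')=\min\left\{\frac N{m'},\ \frac{m'\,\{\hat S_2(m)-e_2(m)\}_+^3}{27m\,\{|\hat S_2(m')|+e_2(m')\}\,\{|\hat S_4(m)|+e_4(m)\}}\right\}.$$

4. Return the maximum $\hat k$ of $\hat k(m,m')$ over these pairs.

The *Gaussian version* omits Step 1, uses the true variance and fourth cumulant of $\log\chi_1^2$, sets $\delta=0$, and admits all powers of two up to $N/2$. Both versions take $O(N)$ operations.

### 3.2 Validity and power

**Theorem 3.1** *(Validity.) If $\lambda\to\infty$ and $|\mathcal S|/\lambda^2\to0$, then*
$$\sup_k\ \sup_{Q\in\mathcal M_N(k)}Q(\hat k>k)\to0.$$
*The same holds for the Gaussian version, with $\mathcal M_N^G(k)$ in place of $\mathcal M_N(k)$.*

Let $k_N^*=N^\kappa$ if $H>1/4$, and $k_N^*=N^\kappa/\log^3N$ if $H\le1/4$. For the Gaussian version, let $k_N^*=N^{\kappa_G}$.

**Theorem 3.2** *(Power.) Let Assumption 2.1 hold, and let $\lambda\to\infty$ with $\lambda\le\log N$. For either version there are admissible lengths $m\ge m'$, depending only on $N$, $H$ and $\lambda$, such that*
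$$P_N(\hat k\ge\lambda^{-3}k_N^*)\to1$$
*whenever $\mathcal S$ contains $m$ and $m'$.*

The separation statements in Theorems 2.1 and 2.2 follow. If $k_N=o(k_N^*)$, take $\mathcal S=\{m,m'\}$, let $\lambda$ grow so slowly that $\lambda^3k_N<k_N^*$, and use the event $\{\hat k>k_N\}$.

**Remark 3.1** Take all admissible lengths and $\lambda=\log N$. The bound then does not depend on $H$ and is asymptotically valid for every innovation law. Under Assumption 2.1, it is at least $N^{\kappa(H)}/\log^6N$ with probability tending to one. By Theorem 2.1, no bound which is valid for all the models (1) achieves a larger exponent. Note that $\kappa(H)>1/(2H+1)$ for every $H$.

## 4 Imitating stochastic volatility

**Theorem 4.1** *Let Assumption 2.1 hold. If $k_N/N^{\kappa_G}\to\infty$, then $\mathcal M_N^G(k_N)$ imitates $P_N$.*

The construction splits fractional Brownian motion into a smooth part, short Brownian bridges, and Gaussian superpositions of short pulses. We replace the pulses by sparse Poisson superpositions. We then round the smooth part to a step function at random, so that the rounding error has the first three moments of the bridges and can take their place. For $H>1/2$, the finest scales are also altered by an undetectable amount.

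**Theorem 4.2** *Let Assumption 2.1 hold. If $k_N/(N^{1/(1+H)}\log^4N)\to\infty$, then $\mathcal M_N(k_N)$ imitates $P_N$.*

Here a single symmetric innovation law, which tends to $N(0,1)$, is used for each $N$. Theorems 4.1 and 4.2 give the imitation statements in Theorems 2.1 and 2.2.

## 5 Concluding remarks

For the SV models of Assumption 2.1, the question of Fryzlewicz *et al.* (2006) has a quantitative answer. Independent returns with piecewise constant volatility suffice, against every test, once about $N^{\kappa(H)}$ jumps are allowed. With fewer they can be rejected, even in a range where the individual jumps are too weak to be detected.

The results have some limits. They exclude leverage, and they cover the diffusion limit of GARCH but not the GARCH recursion itself. For $H\le1/4$ and an unspecified innovation law, a logarithmic gap remains. The constants in Section 3.1 were chosen for the asymptotic proofs and would need calibration before use on data.

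## A Reduction to a basic model

In the appendices, $C$ and $c$ denote positive constants which do not depend on $N$ and may change from line to line.

Call model (2) *basic* if $\Xi=\zeta+B$, where $B$ is a fractional Brownian motion independent of $\zeta$, and if $F$ is defined on $\mathbb R$, has bounded derivatives of orders one to four, and satisfies $\inf F'>0$.

**Lemma A.1** *It suffices to prove Theorems 3.2 and 4.1 for basic models.*

**Proof.** Fix $\varepsilon>0$, and choose a compact interval in the domain of $F$ which contains the path of $\Xi$ with probability at least $1-\varepsilon$. Redefine $F$ outside this interval so that it has the properties above. This changes each $P_N$ by at most $\varepsilon$ in total variation, so we may assume that it has been done.

The law of $\Xi$ has a density $D$ with respect to that of $\zeta+B$, where $\zeta$ is distributed as $\Xi(0)$. Use the superscript $0$ for this basic model. Since $P_N(E)=\mathbb E^0(D\,1_E)$, events whose probability vanishes under $P_N^0$ also have vanishing probability under $P_N$. This transfers Theorem 3.2.

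As $F$ is injective, the averages of $V$ over dyadic intervals generate the $\sigma$-field of $\Xi$. Hence there is a bounded, nonnegative Lipschitz function $D_0$ of finitely many such averages with $\mathbb E^0|D-D_0|\le\varepsilon$. Let $\hat D$ be the same function of the corresponding averages of $Y_t-\mathbb E\log\chi_1^2$. Then $\mathbb E^0|\hat D-D_0|\to0$. Also $\sup_v\operatorname{Var}_{Q_v}\hat D\to0$, where $Q_v$ is the law (1) with Gaussian innovations.

Suppose that $\bar Q_N=\int Q_v\,\pi_N(dv)$ approaches $P_N^0$ in total variation. In the $L^1$ norm of measures,

$$\|P_N-\hat DP_N^0\|\le\varepsilon+o(1),\qquad \|\hat DP_N^0-\hat D\bar Q_N\|\to0,$$
$$\Big\|\hat D\bar Q_N-\int(\mathbb E_{Q_v}\hat D)\,Q_v\,\pi_N(dv)\Big\|\to0.$$

After normalisation, the last integral is a mixture over the same class, within $2\varepsilon+o(1)$ of $P_N$. As $\varepsilon$ is arbitrary, this transfers Theorem 4.1. □

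## B Properties of the Haar confidence bound

**Proof of Lemma 3.1.** Block averaging does not increase the total variation of a sequence, so $S_1(m)/\sqrt m\le S_1(m')/\sqrt{m'}$. Each jump lies within the support of at most two coefficients $\theta_i(m')$. Hence at most $2J(v)$ of them are non-zero, and $S_1(m')^2\le2J(v)S_2(m')$. Finally, Hölder's inequality gives $S_2(m)^3\le S_1(m)^2S_4(m)$. □

**Proof of Theorem 3.1.** Write $Y_t=v_t+\xi_t$ with $\xi_t$ *iid*. Suppose that, along a subsequence, $Q_N\in\mathcal M_N(k_N)$ and $Q_N(\hat k>k_N)\ge\varepsilon>0$. Only pairs with $N/m'>k_N$ can contribute to this event, and we consider only those.

*Step 1: truncation.* Let $b=3\log N$. By Step 1 of the algorithm, $\prod_tQ_N(|Y_t|\le b)\ge\varepsilon$. Every factor is at least $\varepsilon$. For large $N$ the largest factor, at $t_0$ say, exceeds $1-\varepsilon$.

Move a constant from $v$ to $\xi$ so that $v_{t_0}=0$. The events $\{|\xi_1|\le b\}$ and $\{|v_t+\xi_1|\le b\}$ then intersect, so $|v_t|\le2b$ for all $t$. Therefore $|\xi_t|\le3b$ for all $t$ on $\{\hat k>k_N\}$. Setting $\xi_t$ to zero whenever $|\xi_t|>3b$ leaves the data unchanged on this event, so we may assume that $|\xi_t|\le3b$.

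Let $s$ and $\tau$ be the variance and the fourth cumulant of $\xi_t$. The second and fourth moments of $\xi_2-\xi_1$ are $2s$ and $2\tau+12s^2$. At most $k_N$ of the differences $Y_{2t}-Y_{2t-1}$ involve a jump. Chebyshev's inequality therefore gives

$$|\hat s-s|+|\hat\tau-\tau|=O_P\{b^4(k_N/N+N^{-1/2})\}=o_P(\delta), \tag{4}$$

uniformly over the pairs considered. Since $\delta\to0$, and $\hat s\le10$ with probability at least $\varepsilon$, we have $s\le11$ eventually.

*Step 2: concentration.* Fix $\ell$ and put $n=N/\ell$. We have $T_i=\theta_i+\eta_i$, where the $\eta_i$ are 1-dependent and symmetric, with variance $s$ and fourth cumulant $\tau/(2\ell)$. Rosenthal's inequality gives $\mathbb E\eta_i^8\le C(s^4+b^8\ell^{-3})\le C$.

Let $\tilde S_j$ be $\hat S_j$ computed with the true $(s,\tau)$. Expanding the powers shows that $\mathbb E\tilde S_j=S_j$ and

$$\operatorname{Var}\tilde S_2\le C(n+S_2),\qquad \operatorname{Var}\tilde S_4\le C(n+S_6)\le C(n+S_4^{3/2}).$$

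Hence, for $j=2,4$,

$$\mathbb P\big\{|\tilde S_j-S_j|>(S_j+\lambda\sqrt n)/4\big\}\le C\{\lambda^{-2}+(\lambda\sqrt n)^{-1/2}\}. \tag{5}$$

The lengths are dyadic, so these bounds sum over $\mathcal S$ to at most $C(|\mathcal S|\lambda^{-2}+\lambda^{-1/2})$, which tends to zero.

*Step 3: estimated moments.* Let $d=\hat s-s$, and let $n'\le n$ be the number of coefficients. Then

$$\hat S_2=\tilde S_2-n'd,\qquad \hat S_4=\tilde S_4-6d\tilde S_2+3n'd^2-n'(\hat\tau-\tau)/(2\ell).$$

For $\ell\ge m'$ we have $1/\ell\le\delta\le1$, and also $\delta S_2\le S_4+n\delta^2$. Thus (4) and (5) imply that, with probability tending to one, for all pairs considered,

$$|\hat S_j(\ell)-S_j(\ell)|\le S_j(\ell)/2+e_j(\ell),\qquad j\in\{2,4\},\ \ell\in\{m,m'\}. \tag{6}$$

On this event, $(\hat S_2-e_2)_+\le3S_2/2$ and $|\hat S_j|+e_j\ge S_j/2$. Lemma 3.1 gives $\hat k(m,m')\le k_N$, a contradiction.

For the Gaussian version, $\xi_t$ has a fixed law with all moments finite, and $\hat S_j=\tilde S_j$. Step 2 alone then gives (6). □

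**Proof of Theorem 3.2.** By Lemma A.1, assume that the model is basic, and put $v_t=V(t/N)$.

*Step 1: choice of scales.* Let $K_1=N^{1/(1+H)}/\log^3N$, or $K_1=N$ for the Gaussian version. Choose powers of two $m\ge m'$ such that $K=N/m$ and $M=N/m'$ satisfy

$$K=M\asymp\lambda^{-2}\min(K_1,K_4)\quad(H\le1/2),\qquad K\asymp\lambda^{-2}K_4,\ \ M\asymp\lambda^{-2}K_2\quad(H>1/2).$$

In all cases $M=O(K_1)$, the lengths are admissible for large $N$, both $K$ and $m$ tend to infinity, and

$$M\ge K^{2-2H}M^{2H-1}\asymp\lambda^{-2}k_N^*. \tag{7}$$

By (3), $\lambda\sqrt K=o(K\rho_K^2)$, and $\lambda\sqrt n=o(n\rho_n)$ for $n\in\{K,M\}$. For the general version we also have

$$\rho_MN/M=(N^{1/(1+H)}/M)^{2+2H}\ge c\log^6N,\qquad \rho_M\ge M^{-1/2}\ge N^{-1/(2+2H)}.$$

Hence $\delta=o(\rho_M)$. Since $\rho_M\le\rho_K$, both versions satisfy

$$e_2(m)=o(K\rho_K),\qquad e_4(m)=o(K\rho_K^2),\qquad e_2(m')=o(M\rho_M). \tag{8}$$

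*Step 2: the event (6).* In the general version, the checks in Step 1 of the algorithm are passed with probability tending to one. Indeed, $V$ is bounded, $\mathbb P(|\log Z_t^2|>x)\le Ce^{-x/2}$, and $s=\pi^2/2<10$.

The symmetry of $\xi_2-\xi_1$ and the bounds $\mathbb E|v_{t+1}-v_t|^j\le CN^{-jH}$, $j\le8$, give
$$|\hat s-s|+|\hat\tau-\tau|=O_P(N^{-2H}+N^{-1/2}).$$
This is $o_P(\delta)$. For $H\ge1/4$ that is immediate, and for $H<1/4$ it follows from $1/m'=N^{-H/(1+H)-o(1)}$. Applying (5) conditionally on $V$, we find that (6) holds for our pair with probability tending to one, in both versions.

*Step 3: size of the power sums.* As $F$ is Lipschitz, $\mathbb E|\theta_i(\ell)|^j\le C\rho_{N/\ell}^{j/2}$ for $j=2,4$. Therefore

$$S_4(m)=O_P(K\rho_K^2),\qquad S_2(m')=O_P(M\rho_M). \tag{9}$$

For a lower bound on $S_2(m)$, let $\bar B_i$ be the block averages of $B(t/N)$ at length $m$. Taylor's formula gives

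$$\bar v_{i+1}-\bar v_i=F'\{\Xi(i/K)\}(\bar B_{i+1}-\bar B_i)+r_i,\qquad \mathbb Er_i^2\le CK^{-4H}.$$

By self-similarity, the sequence $K^H(\bar B_{i+1}-\bar B_i)$ has the law of the $m$-point Riemann sums for

$$\int_0^1\{B(i+u)-B(i-1+u)\}\,du.$$

Each sum is within $O(m^{-H})$ of its integral in $L^2$. The integrals form a non-degenerate stationary Gaussian sequence whose covariances tend to zero. So $K^{2H-1}\sum_i(\bar B_{i+1}-\bar B_i)^2$ converges in probability to a positive constant. Since $\inf F'>0$,

$$\mathbb P\{S_2(m)\ge cK\rho_K\}\to1. \tag{10}$$

By (6) and (8)–(10), the ratio in the definition of $\hat k(m,m')$ is at least

$$\frac KM\cdot\frac{(K\rho_K)^3}{M\rho_M\cdot K\rho_K^2}=K^{2-2H}M^{2H-1},$$

divided by a factor which is $O_P(1)$. The result follows from (7) and $\lambda\to\infty$. □

## C Imitation with Gaussian innovations

We work in a basic model, and identify functions with their values on the grid $\{t/N:1\le t\le N\}$. For random vectors $W,W'\in\mathbb R^N$, let $d(W,W')$ be the total variation distance between the laws of $(e^{F(W_t)/2}Z_t)_t$ and $(e^{F(W_t')/2}Z_t)_t$. Here $Z$ is an independent standard Gaussian vector. The norm $\|\cdot\|$ is Euclidean.

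**Lemma C.1** *Let $r\in\{1,2,4\}$, and let $I_1,I_2,\dots$ be disjoint index sets. Let $(A_i)$ and $(A_i')$ each be a family of independent random vectors, independent of $W$. Suppose that $A_i$ and $A_i'$ vanish outside $I_i$ and have the same mixed moments of all orders less than $r$. Then*
$$d\Big(W+\sum_iA_i,\ W+\sum_iA_i'\Big)^2\le C\sum_i\big(\mathbb E\|A_i\|^{2r}+\mathbb E\|A_i'\|^{2r}\big),$$
*where $C$ depends only on $F$.*

**Proof.** Condition on $W=w$. The squared Hellinger distance $\mathsf h^2=\int(\sqrt p-\sqrt{p'})^2$ dominates the squared total variation distance and is subadditive over products. It is therefore enough to bound $\mathsf h^2$ for one block, with a constant that does not depend on its size or on $w$.

For a complex vector $\theta$, put
$$\mathcal L(\theta)=\prod_t\exp\{-\theta_t/2+Z_t^2(1-e^{-\theta_t})/2\}.$$
For $\beta\in\{4,-2\}$ and $\|\theta\|\le c_0$, with $c_0$ a small absolute constant,

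$$\mathbb E|\mathcal L(\theta)|^\beta=\prod_te^{-\beta\operatorname{Re}\theta_t/2}\{1-\beta\operatorname{Re}(1-e^{-\theta_t})\}^{-1/2}\le e^{C\|\theta\|^2}, \tag{11}$$

because the linear terms in the logarithm cancel. Cauchy's formula and polarisation show that the derivatives of $\mathcal L$ up to order four are bounded, as multilinear maps into $L^4$, on $\|\theta\|\le c_0/2$. The bounds do not depend on the dimension.

The map $\Theta(a)=(F(w_t+a_t)-F(w_t))_t$ also has derivatives of orders one to four which are bounded independently of the dimension and of $w$. The likelihood ratio of $w+a$ to $w$ is $\mathcal L(\Theta(a))$. Let $T(a)$ be its Taylor polynomial of degree $r-1$ at zero, and put $\bar a=a1_{\{\|a\|\le c\}}$, with $c$ small. Then

$$\|\mathcal L(\Theta(\bar a))-T(a)\|_{L^4}\le C\|a\|^r\qquad\text{for all }a.$$

For $\|a\|\le c$ this is Taylor's theorem. For $\|a\|>c$ it holds because $\mathcal L(0)=1$ and $T$ has degree less than $r$.

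Let $D$ and $D'$ be the averages of $\mathcal L(\Theta(\bar a))$ over the laws of $A$ and $A'$. The corresponding averages of $T$ coincide, so
$$\|D-D'\|_{L^4}\le C(\mathbb E\|A\|^r+\mathbb E\|A'\|^r).$$
Jensen's inequality and (11) give $\|1/D\|_{L^2}\le C$. Hence the truncated mixtures satisfy

$$\mathsf h^2\le\mathbb E\{(D-D')^2/D\}\le\|D-D'\|_{L^4}^2\,\|1/D\|_{L^2}\le C(\mathbb E\|A\|^{2r}+\mathbb E\|A'\|^{2r}).$$

The squared Hellinger distance between the mixtures over $A$ and $\bar A$ is at most $2\mathbb P(\|A\|>c)\le C\mathbb E\|A\|^{2r}$, and likewise for $A'$. The triangle inequality completes the proof. □

A *pulse* is a function $\psi:\mathbb R\to[0,1]$. Pulses which vanish on the grid are discarded. A measure $\mu$ on pulses has *resolution* $n\in[1,N]$ if

- every pulse is supported in an interval of length $2/n$;
- for each interval of length $2/n$, the pulses which are non-zero at some grid point in it have total mass at most $Cn^{-2H}$.

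Let $G_\mu$ be the centred Gaussian vector with covariance $\int\psi\psi^\top d\mu$. For $0<p\le1$, put $a^2=n^{-2H}/p$ and $\Pi_{\mu,p}=a\sum_i\epsilon_i\psi_i$. Here the $\psi_i$ are the points of a Poisson process with intensity $\mu/a^2$, and the $\epsilon_i$ are independent random signs. The expected number of pulses in $\Pi_{\mu,p}$ is at most $Cnp$.

**Lemma C.2** *If $\mu$ has resolution $n$, and $W$ is independent of $G_\mu$ and $\Pi_{\mu,p}$, then*
$$d(W+G_\mu,W)^2\le Cn\rho_n^2,\qquad d(W+G_\mu,W+\Pi_{\mu,p})^2\le Cn\rho_n^4p^{-3}.$$

**Proof.** Cover $(0,1]$ by at most $n$ consecutive cells of length $2/n$. Assign each pulse to the cell containing the first grid point at which it is non-zero. This gives decompositions $G_\mu=\sum A_i$ and $\Pi_{\mu,p}=\sum A_i'$ into independent terms supported in cells $i$ and $i+1$. These two cells contain at most $CN/n$ grid points.

The vectors $A_i$ and $A_i'$ are symmetric and have the same covariance, so their moments agree up to order three. As $A_i$ is Gaussian, $\mathbb E\|A_i\|^{2r}\le C\rho_n^r$. The number of pulses in $A_i'$ is Poisson with mean at most $Cp$, so its eighth moment is at most $Cp$. Thus
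$$\mathbb E\|A_i'\|^8\le Cp\,(a^2N/n)^4=C\rho_n^4p^{-3}.$$
Apply Lemma C.1 first to the odd and then to the even indices. Use $r=2$ and comparison with zero for the first claim, and $r=4$ for the second. □

**Lemma C.3** *(Random rounding.) Let $g$ be absolutely continuous on $[0,1]$ with $g'\in L^2$, and let $B^\circ$ be a standard Brownian bridge. There is a random step function $\tilde g$ such that*

*(i) $\tilde g-g$ and $\sqrt2B^\circ$ have the same mixed moments up to order three;*

*(ii) $\sup_u\mathbb E\{\tilde g(u)-g(u)\}^8\le C$;*

*(iii) the expected number of jumps of $\tilde g$ is at most $C(1+\int g'^2)$.*

*The constant $C$ is absolute.*

**Proof.** For $z\in\mathbb R$, put $n=\lceil1+z^2\rceil$ and $t=z/(6n)$. Let $(b_i(z))_i$ consist of $8n$ copies of $t$, $n$ copies of $-2t$, and the two numbers $\pm\{(1-12nt^2)/2\}^{1/2}$. This list has at most $C(1+z^2)$ entries, and

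$$\sum_ib_i(z)=z,\qquad\sum_ib_i(z)^2=1,\qquad\sum_ib_i(z)^3=0. \tag{12}$$

Let $\Delta=g(1)-g(0)$, and let $U_i$ be independent uniform variables on $[0,1]$. Independently, let $\mathcal P$ be a Poisson process of triples $(x,y,b)$, $0<x<y<1$, with intensity $dx\,dy\sum_i\delta_{b_i(g'(x)-g'(y))}(db)$. Define

$$\tilde g(u)=g(0)+\sum_ib_i(\Delta)1_{\{U_i\le u\}}+\sum_{(x,y,b)\in\mathcal P}b\,1_{[x,y)}(u).$$

By (12), the first sum has mean $\Delta u$, and the second has mean

$$\int_0^u\!\!\int_u^1\{g'(x)-g'(y)\}\,dy\,dx=g(u)-g(0)-\Delta u.$$

Again by (12), each sum has covariance $u(1-u')$ for $u\le u'$, and all its joint third cumulants vanish. This proves (i). Since $\sum_i|b_i|^j\le1$ for $j\ge2$, the cumulants of orders two to eight are bounded, which proves (ii). The expected number of jumps is at most
$$C(1+\Delta^2)+C\iint\big[1+\{g'(x)-g'(y)\}^2\big]\,dx\,dy,$$
which proves (iii). □

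**Proof of Theorem 4.1.** If $H\le1/8$, then eventually $k_N\ge N-1$, and $P_N$ is itself a mixture over $\mathcal M_N^G(k_N)$. Assume that $H>1/8$, and put

$$\lambda=\min\{\log N,(k_N/N^{\kappa_G})^{1/2}\},\quad K=\lceil\lambda K_4\rceil,\quad n_j=2^jK,\quad p_j=2^{-(1+2H)j}.$$

For large $N$ we have $K\le N$. By (3), $K\rho_K^4\to0$, and so $\rho_K\to0$.

*Step 1: triangles and boxes.* Let $\Lambda(u)=(1-|u|)_+$ and $R=\Lambda*\Lambda$. Thus $R(h)=2/3-h^2+|h|^3/2$ for $|h|\le1$, and $R(h)=(2-|h|)_+^3/6$ for $|h|\ge1$.

The triangles $\Lambda\{(\cdot-x)/r\}$ with intensity $r^{-1}dx$ generate the covariance $R(h/r)$ at lag $h$. The boxes $1_{[x,y)}$ with intensity $\nu(y-x)\,dx\,dy$ generate the covariance $\int(l-|h|)_+\nu(l)\,dl$. We call $\nu$ their *length density*.

Put $\Gamma_t(h)=\int_0^tR(h/r)\,dr$. For $h>0$ we have $\Gamma_1(h)=h\int_h^\infty R(z)z^{-2}dz$, and hence
$$\Gamma_1''(h)=\nu_0(h):=-R'(h)/h.$$
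So $\Gamma_t$ is generated by boxes with length density $t^{-1}\nu_0(h/t)$. The function $\nu_0$ takes values in $[0,2]$, is at least $1/2$ on $(0,1]$, and vanishes beyond $2$.

*Step 2: the smooth part.* By scaling, $2\int_0^\infty\{R(0)-R(h/r)\}r^{2H-1}dr$ is a finite positive multiple of $|h|^{2H}$. After rescaling $\Xi$ and $F$, we may take it to be the variance of an increment of $B$ at lag $h$. Splitting the integral at $r=1/K$ gives, in law,
$$B=L_0+G-G(0),$$
with $L_0$ and $G$ independent. Here $G$ is stationary Gaussian with covariance

$$\Gamma(h)=\int_0^{1/K}R(h/r)r^{2H-1}dr.$$

Since $R(0)-R(h)\le h^2$, the increments of $L_0$ have variance at most $CK^{2-2H}h^2$. Hence $L_0$ has an absolutely continuous version with $\mathbb E\int_0^1L_0'^2\le CK^{2-2H}$.

Write $G=G(0)\Gamma/\Gamma(0)+G^\perp$, where $G^\perp$ is independent of $G(0)$. In this expression only, replace $G(0)$ by an independent copy. As $\Gamma(0)\le CK^{-2H}$ and $\Gamma$ vanishes beyond $2/K$, the change has expected squared norm at most $C\rho_K$. Lemma C.1 with $r=1$, applied conditionally, shows that its effect on $d$ tends to zero.

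We may therefore replace $\Xi$ by $L+G$, where $L$ is independent of $G$ and

$$\mathbb E\int_0^1L'^2\le CK^{2-2H}. \tag{13}$$

In Steps 3 and 4 we choose a number $q\le K^{1-2H}$ and set aside a measure $\mu^\circ$. It consists of the boxes $1_{[x,y)}$ with both endpoints in the same cell $((i-1)/K,i/K]$, with intensity $(qK/4)\,dx\,dy$. We show that, up to an error $o(1)$ in $d$, the process is a sum of independent terms

$$L+G_{\mu^\circ}+\sum_{j\ge0}G_{\mu_j}. \tag{14}$$

Here $L$ satisfies (13), the sum is finite, and $\mu_j$ is a measure of resolution $n_j$ on pulses which are step functions.

*Step 3: the case $H\le1/2$.* Take $q=K^{1-2H}$. From $r^{2H-1}=q+(1-2H)\int_r^{1/K}t^{2H-2}dt$ we obtain

$$\Gamma=q\Gamma_{1/K}+(1-2H)\int_0^{1/K}t^{2H-2}\,\Gamma_t\,dt.$$

So $\Gamma$ is generated by boxes. By Step 1, their length density vanishes beyond $2/K$, is at most $Ch^{2H-2}$, and is at least $qK/2$ on $(0,1/K]$. In particular, $\mu^\circ$ can be subtracted.

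Define $j^*$ by $N/2<n_{j^*}\le N$. For $j<j^*$, let $\mu_j$ consist of the remaining boxes with lengths in $(1/n_j,2/n_j]$. The bound on the density shows that $\mu_j$ has resolution $n_j$.

Let $\mu_{j^*}$ consist of all the remaining shorter boxes. Those covering a given grid point have mass at most $C\int_0^{4/N}h^{2H-1}dh\le CN^{-2H}$. So $\mu_{j^*}$ has resolution $n_{j^*}$, and (14) holds.

*Step 4: the case $H>1/2$.* Choose $M=n_{j^*}$ with $\lambda K_2\le M<2\lambda K_2$, and take $q=M^{1-2H}$. For large $N$, we have $4K\le M\le N$.

The part of $\Gamma$ with $r\le1/M$ is generated by triangles with intensity $r^{2H-2}dr\,dx$. This measure has resolution $M$, because
$$\int_0^{1/M}r^{2H-2}(2/M+2r)\,dr\le CM^{-2H}.$$
The boxes generating $q\Gamma_{1/M}$ also have resolution $M$. By (3), $M\rho_M^2\to0$, so Lemma C.2 allows us to delete the former component and insert the latter. The covariance becomes

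$$q\Gamma_{1/K}(h)+\int_{1/M}^{1/K}R(h/r)(r^{2H-1}-q)\,dr,$$

and the weight in the integral is nonnegative. The component with $r>1/(2K)$ satisfies (13), and we absorb it into $L$.

For $1\le j<j^*$, the component with $1/n_{j+1}<r\le1/n_j$ is generated by triangles with intensity $w(r)\,dr\,dx$, where $w(r)=(r^{2H-1}-q)/r\le Cn_j^{2-2H}$. We now turn these triangles into staircases.

The triangle $\Lambda_{x,r}=\Lambda\{(\cdot-x)/r\}$ is the expectation of the random box $b=1_{[x-rU,\,x+rU')}$, where $U,U'$ are independent and uniform on $[0,1]$. Let $\psi$ be the average of $m_j$ independent copies of $b$, where
$$m_j=\lceil A2^jK^{1-2H}/q\rceil$$
and $A\ge1$ is a constant. Then $m_j\ge2$ and

$$\frac{m_j}{m_j-1}\,\mathbb E\psi\psi^\top=\Lambda_{x,r}\Lambda_{x,r}^\top+\frac1{m_j-1}\,\mathbb Ebb^\top.$$

Let $\mu_j$ be the measure of these staircases when $(r,x)$ has intensity $m_j(m_j-1)^{-1}w(r)\,dr\,dx$. It has resolution $n_j$, and each of its pulses has at most $2m_j$ jumps.

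The covariance generated by $\mu_j$ exceeds that of the triangles by a covariance generated by boxes of length at most $1/K$. The density of $r(U+U')$ is at most $1/r$, so these boxes have length density at most $Cn_j^{2-2H}/m_j$. Summed over $j$, this is at most

$$CA^{-1}qK\sum_{j\ge1}2^{(1-2H)j}\le qK/4,$$

provided that $A$ is large enough.

The length density of $q\Gamma_{1/K}$ is at least $qK/2$ on $(0,1/K]$. We can therefore subtract from it both this excess and $\mu^\circ$. Call the remainder $\mu_0$. It has resolution $K$ because $q/K\le K^{-2H}$. This establishes (14).

*Step 5: thinning.* In (14), replace each $G_{\mu_j}$ in turn by an independent $\Pi_{\mu_j,p_j}$. Since $\rho_{n_j}=p_j\rho_K$, Lemma C.2 bounds the total change in $d$ by

$$C\sum_j(n_jp_j\rho_K^4)^{1/2}\le C(K\rho_K^4)^{1/2}\sum_j2^{-Hj}\to0.$$

If $H\le1/2$, the expected number of jumps of the Poisson terms is at most $C\sum_jn_jp_j\le CK$. If $H>1/2$, it is at most

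$$CK+C\sum_{j\ge1}n_jp_jm_j\le CK+C\,\frac{K^{2-2H}}q\sum_{j\ge1}2^{(1-2H)j}.$$

In both cases it is at most $CK^{2-2H}/q$.

*Step 6: rounding.* On the $K$ cells, $G_{\mu^\circ}$ consists of independent copies of $a_0\sqrt2B^\circ$, rescaled in time, where $a_0^2=q/(8K)\le K^{-2H}$. Conditionally on $L$, apply Lemma C.3 independently to the functions
$$g_i(u)=L\{(i-1+u)/K\}/a_0.$$
On cell $i$, replace $L+G_{\mu^\circ}$ by $a_0\tilde g_i$, rescaled in time.

Condition on $L$ and on the Poisson terms. By (i), (ii) and Lemma C.1 with $r=4$, the square of the change in $d$ is at most
$$CK(a_0^2N/K)^4\le CK\rho_K^4\to0.$$
Moreover, $\sum_i\int g_i'^2=(8/q)\int L'^2$. By (iii) and (13), the rounded process has at most $CK^{2-2H}/q$ jumps in expectation, including those at cell boundaries.

We have constructed a random vector $\tilde\Xi$ with $d(\Xi,\tilde\Xi)\to0$ and

$$\mathbb EJ\{F(\tilde\Xi)\}\le CK^{2-2H}/q\le C\lambda N^{\kappa_G}=o(k_N).$$

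By Markov's inequality, conditioning on $J\{F(\tilde\Xi)\}\le k_N$ changes the mixture by $o(1)$ in total variation. The conditioned law is a mixture over $\mathcal M_N^G(k_N)$. □

## D Imitation with an adjusted innovation law

**Proof of Theorem 4.2.** Let $\varphi_x$ be the $N(0,e^x)$ density. For a finite signed measure $\mu$, put $\varphi_\mu=\int\varphi_x\,\mu(dx)$.

By (11) in dimension one, $x\mapsto\varphi_x$ extends to a bounded holomorphic $L^1$-valued map on $|x|\le c_0$. Put $a=c_0/e$ and $r=\lceil2\log N\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $r$ approximates this map on $[-a,0]$ with $L^1$ error at most $Ce^{-r}\le CN^{-2}$.

*Step 1: interpolation.* Choose $x_0,\dots,x_r\in[-a,0]$ to maximise $\prod_{i<j}|x_i-x_j|$. By maximality, one node is $0$, and the Lagrange basis polynomials satisfy $|l_j|\le1$ on $[-a,0]$. Markov's inequality for derivatives of polynomials then gives $|l_j'|\le2r^2/a$ on this interval.

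Let $U$ be the uniform distribution on the nodes, and set

$$K=\lceil N^{1/(1+H)}\rceil,\qquad w_0=K^{-H}\log N,\qquad \varepsilon=2r^2(r+1)w_0/a.$$

Then $\varepsilon\to0$. For $w\in[-w_0,0]$, the signed measure $\chi_w=\sum_jl_j(w)\delta_{x_j}$ has mass one and satisfies $|\chi_w-\delta_0|\le\varepsilon U$. Integrating a polynomial of degree at most $r$ against $\chi_w$ evaluates it at $w$. Hence

$$\|\varphi_{\chi_w}-\varphi_w\|_{L^1}\le CN^{-2}. \tag{15}$$

*Step 2: factorisation.* Put $\mu=(\delta_0-\varepsilon U)/(1-\varepsilon)$. Since $\varphi_x\le e^{a/2}\varphi_0$ for $x\in[-a,0]$, the function $\varphi_\mu$ is a symmetric probability density for large $N$. It satisfies $\varphi_\mu/\varphi_0=1+O(\varepsilon)$ uniformly.

The measure $\gamma_w=\chi_w-\delta_0+\varepsilon U$ is nonnegative and has mass $\varepsilon$. Therefore

$$\pi_w=(1-\varepsilon)\Big(\delta_0+\gamma_w*\sum_{i\ge0}\varepsilon^iU^{*i}\Big)$$

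is a probability measure, with

$$\pi_w(\{0\})\ge1-\varepsilon,\qquad \mu*\pi_w=\delta_0-\varepsilon U+\gamma_w=\chi_w. \tag{16}$$

Consequently, if $Z'$ has density $\varphi_\mu$ and $\omega\sim\pi_w$ is independent of it, then $e^{\omega/2}Z'$ has density $\varphi_{\chi_w}$.

*Step 3: the volatility.* Under Assumption 2.1, $V$ almost surely has modulus of continuity $O\{h^H\log^{1/2}(1/h)\}$, as fractional Brownian motion does. Divide $(0,1]$ into $K$ equal cells, and let $v_t^+$ be the supremum of $V$ on the cell containing $t/N$. With probability tending to one,
$$w_t:=V(t/N)-v_t^+\in[-w_0,0]\qquad\text{for all }t.$$

On this event, draw $\omega_t\sim\pi_{w_t}$ independently given $V$. Otherwise put $\omega_t=0$. Define
$$\tilde v_t=v_t^++\omega_t,\qquad \tilde X_t=e^{\tilde v_t/2}Z_t',$$
where the $Z_t'$ are *iid* with density $\varphi_\mu$ and independent of $(V,\omega)$.

Applying (15) to each of the $N$ coordinates, conditionally on $V$, shows that the law of $\tilde X$ is within $CN^{-1}+o(1)$ of $P_N$ in total variation. By (16),

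$$\mathbb EJ(\tilde v)\le K+2N\varepsilon\le CN^{1/(1+H)}\log^4N=o(k_N).$$

Condition on $J(\tilde v)\le k_N$, an event whose probability tends to one. Finally, rescale $Z_t'$ to unit variance and absorb the constant into $\tilde v$. The result is a mixture over $\mathcal M_N(k_N)$ whose distance from $P_N$ tends to zero. □

## References

[1] Carpentier, A. & Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, **47**, 93–126.

[2] Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. & Szymanski, G. (2024). Statistical inference for rough volatility: minimax theory. *Annals of Statistics*, **52**, 1277–1306.

[3] Cioczek-Georges, R. & Mandelbrot, B.B. (1995). A class of micropulses and antipersistent fractional Brownian motion. *Stochastic Processes and their Applications*, **60**, 1–18.

[4] Cioczek-Georges, R. & Mandelbrot, B.B. (1996). Alternative micropulses and fractional Brownian motion. *Stochastic Processes and their Applications*, **64**, 143–152.

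[5] Comte, F. & Renault, E. (1998). Long memory in continuous-time stochastic volatility models. *Mathematical Finance*, **8**, 291–323.

[6] Davies, L., Höhenrieder, C. & Krämer, W. (2012). Recursive computation of piecewise constant volatilities. *Computational Statistics and Data Analysis*, **56**, 3623–3631.

[7] Donoho, D.L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, **16**, 1390–1420.

[8] Frick, K., Munk, A. & Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society*, Series B, **76**, 495–580.

[9] Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. *Journal of the American Statistical Association*, **119**, 1633–1646.

[10] Fryzlewicz, P., Sapatinas, T. & Subba Rao, S. (2006). A Haar-Fisz technique for locally stationary volatility estimation. *Biometrika*, **93**, 687–704.

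[11] Gatheral, J., Jaisson, T. & Rosenbaum, M. (2018). Volatility is rough. *Quantitative Finance*, **18**, 933–949.

[12] Gloter, A. & Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Annals of Statistics*, **35**, 1947–1974.

[13] Heston, S.L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Review of Financial Studies*, **6**, 327–343.

[14] Hore, R. & Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

[15] Hull, J. & White, A. (1987). The pricing of options on assets with stochastic volatilities. *Journal of Finance*, **42**, 281–300.

[16] Ingster, Yu.I. & Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

[17] Jang, J. & Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

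[18] Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **27**, 23–36.

[19] Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

[20] Li, H., Guo, Q. & Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. *Electronic Journal of Statistics*, **13**, 3254–3296.

[21] Mikosch, T. & Stărică, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics*, **86**, 378–390.

[22] Nelson, D.B. (1990). ARCH models as diffusion approximations. *Journal of Econometrics*, **45**, 7–38.

[23] Nualart, D. & Ouknine, Y. (2002). Regularization of differential equations by fractional noise. *Stochastic Processes and their Applications*, **102**, 103–116.

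[24] Stărică, C. & Granger, C. (2005). Nonstationarities in stock returns. *Review of Economics and Statistics*, **87**, 503–522.

[25] Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, **51**, 1586–1610.
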